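\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\inj}{inj}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{\bf Hegselmann--Krause Dynamics on Riemannian Manifolds:\\
Curvature, Convergence, and Emergent Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, agents who repeatedly average everyone within a common
radius always settle down. On a manifold, this depends on curvature. We
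study the convergence problem for intrinsic Hegselmann--Krause dynamics,
or flat-kernel blurring mean shift, with $N$ agents and radius $h$. We
prove that every trajectory converges on a closed analytic manifold of
sectional curvature at least $-\kappa$ whenever
$(\sqrt\kappa h/2)\coth(\sqrt\kappa h/2)<N/(N-1)$. On spheres, rotation
groups, and Grassmannians this covers every $h$ and $N$. The threshold is
exact for each $N\ge3$: above it, we design manifolds with an orbit of
period two and an open set of nonconvergent initial states. On a fixed
closed analytic manifold, all sufficiently small radii give convergence
for all $N$. Analyticity cannot be dropped, since convergence fails for
smooth metrics arbitrarily close to a flat three-torus. Finally, we show
that the stable states on spheres of dimension at least two are exactly
the separated clusters.
\end{abstract}

\section{Introduction}

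In the Hegselmann--Krause (HK) model, each of $N$ agents moves to the mean
of all agents within distance $h$, and all agents move at once \citep{hk}.
The same iteration is used for clustering under the name blurring mean
shift \citep{fukunaga,cheng}. Its basic property is convergence: in $\R^m$
it stops after $O(N^4)$ steps \citep{martinsson}. Many states are not
vectors, however. Headings and normalized embeddings lie on spheres,
attitudes are rotations, and subspaces form Grassmannians. On the circle,
the dynamics need not stop, and convergence required a separate proof
\citep{hmw,cbfn}. To our knowledge the question has remained open on
curved manifolds, including the round two-sphere.

The difficulty is that the flat proofs use linearity. Once the neighbors
are specified, a Euclidean step multiplies the configuration by a
stochastic matrix, and a step on the circle is affine. On a curved
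manifold the step is nonlinear even for fixed neighbors. It is also
discontinuous where the neighbors change. We ask which geometries force
convergence despite these two effects.

Our descent estimate draws on the theory of Riemannian Epanechnikov memory of
\citet{bs}, in which one query moves among fixed patterns. We use one of
their ideas: freezing the active set bounds the truncated energy by
a smooth one, so a curvature bound gives descent even when that set
changes. Our threshold also has a parallel there: a regular simplex in a tangent space gives a flat
configuration with a margin of order $1/N$, which curvature perturbs at
order $h^2$. In their work this comparison yields a sufficient condition
$h\lesssim N^{-1/2}$ for a count of modes. When all patterns move, the
same two orders compete, and they determine the exact boundary between
convergence and oscillation.

We obtain the following results.
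\begin{itemize}[leftmargin=*,noitemsep]
\item \textbf{Convergence below a curvature threshold.}
On closed or homogeneous analytic manifolds, every trajectory converges if
$h<h_\star(N,\kappa)\sim\sqrt{12/(\kappa N)}$. There is no restriction in
nonnegative curvature. Each such manifold also has a convergence radius
independent of $N$ (Section~\ref{sec:model}, Theorems~\ref{thm:descent}
and~\ref{thm:convergence}).

\item \textbf{Cycles above the threshold.}
For every $N\ge3$ and $h>h_\star(N,\kappa)$, a designed manifold carries
persistent oscillations from an open set of initial states. Below the
threshold, convergence can fail if the metric is only smooth
(Section~\ref{sec:failure}, Theorems~\ref{thm:cycles}
and~\ref{thm:smooth}).

\item \textbf{The form of the limits.}
Stable states are the local energy minima. On $S^m$, $m\ge2$, they are
separated clusters, whereas a nontrivial fundamental group produces stable
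rings (Section~\ref{sec:limits}, Theorem~\ref{thm:limits}).
\end{itemize}

Appendix~\ref{app:related} discusses earlier work and the origin of each
tool. The remaining appendices contain the proofs.

\section{Curvature-controlled descent and convergence}\label{sec:model}

\paragraph{Geometry.}
Let $(\M,g)$ be a complete, connected, smooth Riemannian manifold without
boundary, with distance $d$ and sectional curvature $\sec$. We call $\M$
\emph{cocompact} if the images of some compact set under isometries cover
$\M$. Closed manifolds and homogeneous spaces are cocompact. We call $\M$
\emph{analytic} if the manifold and its metric are real-analytic.

\paragraph{Model.}
Fix $N\ge2$ and $h>0$. An \emph{interaction} at
$x=(x_1,\ldots,x_N)\in\M^N$ consists of a graph $G$ on $\{1,\ldots,N\}$
and one minimizing geodesic from $x_i$ to $x_j$ for each edge $ij$. The
graph must contain every pair at distance less than $h$ and no pair at
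distance greater than $h$. Let $u_{ij}\in T_{x_i}\M$ and
$u_{ji}\in T_{x_j}\M$ be the initial velocities of this geodesic from its
two ends, both of length $d(x_i,x_j)$. With $k_i=1+\deg_G(i)$, one step is
\begin{equation}
 v_i=\frac1{k_i}\sum_{j:\,ij\in G}u_{ij},\qquad
 x_i^+=\exp_{x_i}v_i,\qquad i=1,\ldots,N.
 \label{eq:update}
\end{equation}
Write $\norm v^2=\sum_i\norm{v_i}^2$. A \emph{trajectory} is a sequence
$x(0),x(1),\ldots$ of such steps.

If $h<\inj(\M)$, then $u_{ij}=\log_{x_i}x_j$, and each agent takes the
Riemannian mean-shift step of \citet{subbarao} with the current agents as
data. In $\R^m$ and on the circle, \eqref{eq:update} is the usual HK rule.
Our convergence results allow any resolution of ties. Our counterexamples
have no ties.

\paragraph{Energy.}
Let $S_x(p)=\sum_j(1-d(p,x_j)^2/h^2)_+$ be the geodesic Epanechnikov score
of the configuration. We use
\begin{equation}
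 E(x)=\frac12\sum_{i<j}\min\{d(x_i,x_j)^2,h^2\}
 =\frac{h^2}4\Bigl(N^2-\sum_iS_x(x_i)\Bigr).
 \label{eq:energy}
\end{equation}

\subsection{Descent of the simultaneous update}
For $\kappa,r\ge0$, put
$\Lambda_\kappa(r)=\sqrt\kappa\,r\coth(\sqrt\kappa\,r)$, with value $1$
when $\kappa r=0$. For $\kappa>0$, define $h_\star=h_\star(N,\kappa)$ by
\begin{equation}
 \Lambda_\kappa(h_\star/2)=\frac N{N-1},
 \label{eq:threshold}
\end{equation}
and set $h_\star(N,0)=\infty$. For $\kappa=1$ and $N=3,10,100$, the
thresholds are approximately $2.58$, $1.17$, and $0.35$.

\begin{theorem}[Descent in two regimes]\label{thm:descent}
Every step satisfies
\begin{equation}
 E(x^+)\le E(x)-\sigma\norm v^2
 \label{eq:descent}
\end{equation}
in each of the following regimes.
\begin{enumerate}[label=\textup{(R\arabic*)},noitemsep]
\item $\sec\ge-\kappa$ and $h<h_\star(N,\kappa)$. Here
$\sigma=N-(N-1)\Lambda_\kappa(h/2)>0$.
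\item $\M$ is cocompact and $h\le h_0(\M)$, where $h_0(\M)>0$ does not
depend on $N$. Here $\sigma=1/2$.
\end{enumerate}
\end{theorem}

\paragraph{Where the threshold comes from.}
Both ends of an edge move, so the one-query descent estimate does not
apply directly. We place a fixed pattern at the midpoint of each edge and
compare both ends with it. Agent $i$ then takes a mean-shift step of
length $2(k_i-1)/k_i$ toward fixed patterns within distance $h/2$. Such a
step descends when its length is below $2/\Lambda_\kappa(h/2)$. The weight
an agent gives itself thus supplies a margin of order $1/N$, and negative
curvature uses up about $\kappa h^2/12$ of it.

\subsection{Convergence of every trajectory}
A \emph{balance point} is a configuration admitting an interaction with
$v=0$.

\begin{theorem}[Convergence on analytic manifolds]\label{thm:convergence}
Let $\M$ be cocompact and analytic, and assume \textup{(R1)} or
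\textup{(R2)}. Then every trajectory satisfies
$\sum_t\norm{v(t)}<\infty$ and converges to a balance point.
\end{theorem}

\paragraph{Spaces covered.}
Round spheres, flat tori, compact Lie groups with bi-invariant metrics,
and projective spaces and Grassmannians with their standard metrics are
analytic with $\sec\ge0$. On these spaces, the dynamics converge for every
radius, population, and initial state. Hyperbolic spaces, their closed
quotients, and positive-definite matrices with the affine-invariant metric
are covered when $h<h_\star$ or $h\le h_0$. The proof does not require the
graph to become constant.

\section{Nonconvergence: designed cycles and smooth metrics}
\label{sec:failure}

\subsection{Sharpness of the threshold}
\begin{theorem}[Negative curvature creates cycles]\label{thm:cycles}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item Let $N\ge3$, $\kappa>0$, and $h>h_\star(N,\kappa)$. There is a closed
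analytic manifold of dimension $\binom{N-1}2+1$ with
$\lvert\sec\rvert\le\kappa$ on which $N$ agents have an orbit of period
two. Moreover, a nonempty open set of initial states has nonconvergent
trajectories.
\item For every sufficiently small $h$, there is a closed analytic
manifold of dimension $O(h^{-2})$, with $\lvert\sec\rvert\le1$ and
$\inj\ge\pi$, on which some population has an orbit of period two.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:convergence} and part~(a) show that $h_\star(N,\kappa)$
is the exact threshold for convergence on closed analytic manifolds with
$\sec\ge-\kappa$. Part~(b) shows that cycles also occur far below the
injectivity radius. In particular, $h_0(\M)$ cannot be chosen from
curvature and injectivity bounds alone, without reference to dimension.

\paragraph{A simplex at every agent.}
We place $N$ agents in a flat torus so that each sees the others as a
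centered regular simplex in its tangent space. We then add one negatively
curved normal direction, twisted so that every edge reverses it. An agent
at height $s$ sees all others at height $-s$. To first order, one step
multiplies $s$ by
\[
 1-\frac{2(N-1)}N\,\Lambda_\kappa(\ell/2),
\]
where $\ell<h$ is the edge length. The flat value $-1+2/N$ is stable, and
the multiplier crosses $-1$ exactly at $\ell=h_\star$.

\subsection{Smooth versus analytic metrics}
\begin{theorem}[Descent without convergence]\label{thm:smooth}
Let $N\ge4$ and $2\pi/N<h<4\pi/N$. Every $C^\infty$ neighborhood of the
flat metric on $(\R/2\pi\Z)^3$ contains a smooth metric with a
nonconvergent trajectory of $N$ agents.
\end{theorem}

Metrics close enough to flat satisfy (R1), so the energy decreases and the
steps tend to zero. In the example, a ring of agents slides forever along
a narrowing cylinder that winds around the torus.

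\section{Limit states: clusters and rings}\label{sec:limits}
A configuration is \emph{clustered} if every two agents coincide or are at
distance at least $h$. It is \emph{strictly clustered} if all nonzero
distances exceed $h$. It is \emph{stable} if, for every $r>0$, all
trajectories starting sufficiently near it stay within distance $r$ of it.

\begin{theorem}[Geometry selects the limit states]\label{thm:limits}
In \textup{(a)--(c)}, assume the hypotheses of
Theorem~\ref{thm:convergence}.
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item A configuration is stable if and only if it is a local minimum
of $E$.
\item On the unit sphere $S^m$ with $m\ge2$ and $h<\pi$, the stable
configurations are exactly the strictly clustered ones.
\item Suppose $\M$ is closed and has a shortest noncontractible loop, of
length $L$. If $N\ge4$ and $L/N<h<2L/N$, then $N$ equally spaced agents on
this loop form a stable configuration that is not clustered.
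\item Suppose instead that $\M$ is simply connected, with a smooth metric
satisfying $-\kappa\le\sec\le0$. If $h<h_\star(N,\kappa)$, every trajectory
converges to a clustered configuration.
\end{enumerate}
\end{theorem}

\paragraph{Why the circle is exceptional.}
Push every agent on $S^m$ along the gradient of a coordinate function, and
sum the second variations over all coordinates. An edge of length $r$
contributes
\begin{equation}
 4\sin^2(r/2)-2(m-1)\,r\tan(r/2).
 \label{eq:trace}
\end{equation}
The first term is the cost of stretching the edge. The second carries the
Ricci curvature $m-1$ and dominates as soon as $m\ge2$. Thus rings are
stable on $S^1$ and unstable on $S^2$. They are stable again on $SO(3)$ by
part~(c), although it is locally a round three-sphere.

\section{Summary and limitations}
Intrinsic HK dynamics converge on closed analytic manifolds below the
radius $h_\star(N,\kappa)$, and therefore always in nonnegative curvature.
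Neither the threshold nor the analyticity assumption can be removed.
Several questions remain. We do not decide the equality case $h=h_\star$.
Our extremal manifolds have dimension of order $N^2$, and we do not
determine the best radius in a fixed dimension. The smooth counterexample
leaves surfaces open. On spheres we classify stable states, but do not
prove that almost every trajectory reaches one.

\section*{AI use statement}
This paper was written by an AI system. Its proofs have not been refereed
or machine-checked.

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Related work and positioning}\label{app:related}

\paragraph{Bounded confidence in flat spaces.}
Euclidean convergence follows from results on products of stochastic
matrices \citep{lorenz,moreau}. The Euclidean form of the
energy~\eqref{eq:energy} and its decrease appear in \citet{rmf}. This
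energy underlies the polynomial stopping bounds of \citet{bbcn} and
\citet{martinsson}. On the line, the cubic upper bound of \citet{bbcn} was
recently shown to be tight \citep{cubic}. The closest predecessor of
Theorem~\ref{thm:convergence} is the circle theorem of \citet{hmw}; see
also \citet{cbfn}. Its proof shows that the graph is eventually constant
and then studies a linear iteration. We understand that an extension to
flat tori has been announced, and we claim no priority for that case.
Nonconvergence was recently established for Euclidean agents with unequal
radii \citep{etesami,proskurnikov}. Influence is asymmetric in those
examples, whereas it is symmetric in ours.

\paragraph{Mean shift and analytic descent.}
\citet{bs} prove descent across active-set changes and local convergence
for a query among fixed patterns. They do not consider moving patterns.
Deducing finite length from descent and the \L ojasiewicz inequality is
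standard \citep{ama}, as is the resulting link between stability and local
minimality \citep{absilkurdyka}. \citet{yamasaki} apply this method to
Euclidean blurring mean shift. We combine it with the broken geodesics of
Morse theory, which remove the cut locus from the argument. The distance
inequality in Lemma~\ref{lem:cosine} is due to \citet{zhangsra}.

\paragraph{Consensus on manifolds.}
\citet{tron} analyze intrinsic consensus on a fixed graph with a tuned
step size. \citet{aydogdu} study opinion dynamics on manifolds in
continuous time. In the HK model, the graph depends on the state and the
step cannot be tuned. Parts (b) and (c) of Theorem~\ref{thm:limits} are
bounded-confidence counterparts of the fixed-graph results of
\citet{mtg} and \citet{markdahl}. The trace argument behind part~(b) is
that of \citet{lawsonsimons}.

\paragraph{Geometric constructions.}
The flat configuration in Theorem~\ref{thm:cycles}(a) is the standard
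realization of the complete graph in the sense of \citet{kotani}. We add
the twisted normal direction and analyze its bifurcation.
Theorem~\ref{thm:smooth} adapts the winding mechanism known for harmonic
map flow \citep{topping} and Birkhoff curve shortening \citep{bowditch}.

\section{Proof of the descent estimates}\label{app:descent}

\begin{lemma}[Comparison with a fixed pattern]\label{lem:cosine}
Suppose $\sec\ge-\kappa$. Let $p=\exp_ya$ with $\norm a=d(y,p)=r$. Then for
every $w\in T_y\M$,
\[
 d(\exp_yw,p)^2\le r^2-2\ip wa+\Lambda_\kappa(r)\norm w^2 .
\]
\end{lemma}
\begin{proof}
We use Toponogov's hinge theorem \citep[Theorem~2.2]{cheegerebin}. If two
geodesics leave a common point and one is minimizing, their endpoints are
no farther apart than those of a hinge with the same lengths and angle in
the plane of curvature $-\kappa$. It therefore suffices to treat that
plane. For $\kappa=0$ the claim is the law of cosines. Otherwise rescale
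to $\kappa=1$.

Let $\rho(t)$ be the distance to $p$ along the unit-speed geodesic in
direction $w$, and put $q=\rho^2/2$. It suffices to show
$q''\le r\coth r$. If the geodesic passes through $p$, then $q''=1$.
Otherwise
\[
 q''-1=(\rho\coth\rho-1)(1-\rho'^2).
\]
Where $\rho\le r$, this is at most $r\coth r-1$ by monotonicity. Where
$\rho\ge r$, use Clairaut's relation: $(1-\rho'^2)\sinh^2\rho$ is constant,
hence at most $\sinh^2r$. The function
\[
 \frac{\rho\coth\rho-1}{\sinh^2\rho}
 =\frac{\rho^2}{\sinh^2\rho}\sum_{j\ge1}\frac2{\rho^2+\pi^2j^2}
\]
is decreasing, so the same bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
A pair outside $G$ already contributes the largest possible amount to
$E(x)$. For an edge, dropping the truncation can only increase its
contribution to $E(x^+)$. Hence
\begin{equation}
 E(x^+)-E(x)\le\frac12\sum_{ij\in G}
 \bigl[d(x_i^+,x_j^+)^2-d(x_i,x_j)^2\bigr].
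 \label{eq:freeze}
\end{equation}

\emph{Regime} (R1). Put $\Lambda=\Lambda_\kappa(h/2)$. For an edge $ij$,
let $p=\exp_{x_i}(u_{ij}/2)=\exp_{x_j}(u_{ji}/2)$ be its midpoint. The
triangle inequality and Lemma~\ref{lem:cosine} give
\begin{align*}
 \tfrac12d(x_i^+,x_j^+)^2
 &\le d(x_i^+,p)^2+d(x_j^+,p)^2\\
 &\le\tfrac12d(x_i,x_j)^2-\ip{v_i}{u_{ij}}-\ip{v_j}{u_{ji}}
 +\Lambda\bigl(\norm{v_i}^2+\norm{v_j}^2\bigr).
\end{align*}
Sum over edges and use $\sum_ju_{ij}=k_iv_i$ to obtain
\[
 E(x^+)-E(x)\le-\sum_i\bigl[k_i-\Lambda(k_i-1)\bigr]\norm{v_i}^2 .
\]
Since $\Lambda\ge1$ and $k_i\le N$, each bracket is at least
$N-\Lambda(N-1)$.

\emph{Regime} (R2). Cocompactness gives $\inj(\M)>0$; take
$3h<\inj(\M)$. Let $\Pi_{ij}$ be parallel transport from $x_j$ to $x_i$
along their edge, with $\Pi_{ii}$ the identity. The function
$(a,b)\mapsto\frac12d(\exp_ya,\exp_zb)^2$ is smooth for nearby $y,z$ and
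small $a,b$. At $y=z$ and $a=b=0$, its second derivative is the form
$\lVert\dot a-\dot b\rVert^2$. Since $\norm{v_i}\le h$, Taylor's formula
gives
\begin{align*}
 \tfrac12d(x_i^+,x_j^+)^2\le{}&\tfrac12d(x_i,x_j)^2
 -\ip{v_i}{u_{ij}}-\ip{v_j}{u_{ji}}\\
 &+\tfrac12\norm{v_i-\Pi_{ij}v_j}^2
 +\tfrac\epsilon2\bigl(\norm{v_i}^2+\norm{v_j}^2\bigr),
\end{align*}
where $\epsilon=\epsilon(h)\to0$ as $h\to0$, uniformly by cocompactness.
Enlarge $\epsilon(h)$, keeping this property, so that transport around any
triangle with sides at most $h$ is within $\epsilon$ of the identity.
Define
\[
 W=\sum_ik_i\norm{v_i}^2,\qquad
 Q=4\norm v^2+2\sum_{ij\in G}\norm{v_i+\Pi_{ij}v_j}^2 .
\]
Thus $Q$ sums $\norm{v_i+\Pi_{ij}v_j}^2$ over ordered pairs that are equal
or adjacent. By~\eqref{eq:freeze} and the parallelogram law,
\begin{equation}
 E(x)-E(x^+)\ge Q/4-\epsilon W/2.
 \label{eq:QW}
\end{equation}

We bound $W$ by a multiple of $Q$. Partition $\M$ into the Voronoi cells
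of a maximal $h/3$-separated set. Each cell has diameter at most $2h/3$,
so its agents are mutually adjacent. By volume comparison, for small $h$
each cell is within distance $h$ of at most $B=B(\M)$ cells.

Let $I$ be the set of agents in one cell. Transport their velocities to
one member of $I$, obtaining vectors $\tilde v_i$. Then
\[
 2|I|\sum_{i\in I}\norm{v_i}^2
 \le\sum_{i,j\in I}\norm{\tilde v_i+\tilde v_j}^2
 \le2\sum_{i,j\in I}\norm{v_i+\Pi_{ij}v_j}^2
 +2\epsilon^2|I|\sum_{i\in I}\norm{v_i}^2 .
\]
Let $n_i$ be the number of agents in the cell of $i$. For
$\epsilon^2\le1/2$, summing over cells gives
$\sum_in_i\norm{v_i}^2\le2Q$.

Orient each edge from $i$ to $j$ so that $n_i\le n_j$. At most $Bn_j$
edges point to $j$, and each satisfies
$\norm{v_i}^2+\norm{v_j}^2\le2\norm{v_i+\Pi_{ij}v_j}^2+3\norm{v_j}^2$.
Consequently
\[
 W=\norm v^2+\sum_{ij\in G}\bigl(\norm{v_i}^2+\norm{v_j}^2\bigr)
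 \le Q+3B\sum_jn_j\norm{v_j}^2\le(1+6B)Q .
\]
Choose $h_0$ so that $\epsilon(h)(1+6B)\le1/4$ for $h\le h_0$. Then the
right side of~\eqref{eq:QW} is at least $Q/8\ge\norm v^2/2$.
\end{proof}

\section{Proof of convergence}\label{app:convergence}

We use the gradient inequality of \citet{lojasiewicz}. If $F$ is analytic
near $z_0$, there are $\theta\in(0,1)$ and $C<\infty$ such that
$|F-F(z_0)|^\theta\le C\norm{\grad F}$ near $z_0$.

\begin{lemma}[A gradient inequality for all interactions]\label{lem:loj}
Let $\M$ be cocompact and analytic, and fix $N$, $h$, and $a\in\R$. There
are $\theta\in(0,1)$ and $C,\eta>0$ such that every interaction at every
$x$ with $|E(x)-a|<\eta$ satisfies
\begin{equation}
 |E(x)-a|^\theta\le C\norm v .
 \label{eq:loj}
\end{equation}
\end{lemma}
\begin{proof}
There are finitely many graphs, so fix $G$. Choose an integer $q$ with
$h/q<\inj(\M)$. Let $z$ consist of the agent positions together with $q-1$
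auxiliary points for each edge $e=ij$. These form a chain
$z_{e,0}=x_i,z_{e,1},\ldots,z_{e,q}=x_j$. Define
\begin{equation}
 F_G(z)=\frac q2\sum_{e\in G}\sum_{l=0}^{q-1}d(z_{e,l},z_{e,l+1})^2
 +\frac{h^2}2\left(\binom N2-|G|\right).
 \label{eq:broken}
\end{equation}
This function is analytic on the open set $U$ where consecutive distances
are below $\inj(\M)$.

Given an interaction, space the auxiliary points equally along its
geodesics. Then $F_G(z)=E(x)$. The gradient of $F_G$ vanishes in every
auxiliary variable and equals $-k_iv_i$ in the variable $x_i$. Hence
$\norm{\grad F_G(z)}\le N\norm v$.

Applying a separate isometry to each connected component of $G$ preserves
$F_G$ and $\norm{\grad F_G}$. The points of a component are within
distance $Nh$ of any one of its agents, and consecutive distances are at
most $h/q$. By cocompactness, we may therefore assume that $z$ lies in a
fixed compact set $K\subset U$. Cover $K\cap\{F_G=a\}$ by finitely many
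open sets on which the gradient inequality holds. For small $\eta<1$, they
also cover $K\cap\{|F_G-a|<\eta\}$. Taking the largest exponent and
constant proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
For any level $a$, write $e_t=E(x(t))-a$. If $0\le e_{t+1}\le e_t<\eta$,
we claim that
\begin{equation}
 \norm{v(t)}\le\frac C{(1-\theta)\sigma}
 \bigl(e_t^{1-\theta}-e_{t+1}^{1-\theta}\bigr).
 \label{eq:length}
\end{equation}
When $e_t=0$, descent gives $v(t)=0$. When $e_t>0$, concavity,
\eqref{eq:descent}, and~\eqref{eq:loj} give
\[
 e_t^{1-\theta}-e_{t+1}^{1-\theta}
 \ge(1-\theta)\frac{e_t-e_{t+1}}{e_t^\theta}
 \ge\frac{(1-\theta)\sigma}C\norm{v(t)} .
\]

Now take $a=\lim_tE(x(t))$. Then~\eqref{eq:length} holds for all large $t$
and telescopes. Since $d(x_i(t),x_i(t+1))\le\norm{v_i(t)}$, completeness
gives a limit $x^\star$. Along a subsequence the graph is constant and
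every $u_{ij}(t)$ converges. The limits form an interaction at $x^\star$
with $v=0$.
\end{proof}

\section{Construction of the cycles}\label{app:cycles}

Rescaling the metric reduces Theorem~\ref{thm:cycles} to $\kappa=1$. For a
Euclidean space $V$ and $\ell>0$, define
\begin{equation}
 \widetilde\M_\ell=V\times(\R/2\pi\Z),\qquad
 g=\ell^2f(s)^2|dy|^2+ds^2,\qquad f(s)=1+\tfrac12\sin^2s .
 \label{eq:warped}
\end{equation}
Every sectional curvature of this warped product lies between $-f''/f$ and
$-(f'/f)^2$. Thus $\lvert\sec\rvert\le1$. Euclidean motions of $V$ and the
reflection $s\mapsto-s$ are isometries, and the $s$-lines are unit-speed
geodesics. Since $f\ge1$, the unique shortest path between two points of
$V\times\{0\}$ is the straight segment.

\begin{lemma}[One edge]\label{lem:edge}
Fix $\ell_0>0$. For $(s,\ell)$ near $(0,\ell_0)$ and a unit vector
$b\in V$, there is a unique minimizing geodesic from $(y,s)$ to
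$(y+b,-s)$. Parameterized on $[0,1]$, its initial velocity is
$\alpha b+\beta\,\partial_s$. The coefficients are analytic functions of
$(s,\ell)$ alone, with $\alpha$ even and $\beta$ odd in $s$, and
\[
 \beta=-\ell\coth(\ell/2)\,s+\beta_3(\ell)s^3+O(s^5),
 \qquad\beta_3(\ell)>0 .
\]
\end{lemma}
\begin{proof}
At $s=0$ the segment is the unique minimizer. It has no conjugate points,
because the curvature along it is nonpositive. Uniqueness and analytic
dependence therefore persist for nearby $(s,\ell)$. By uniqueness, the
geodesic is fixed by reflection of $V$ in the line $y+\R b$, so it lies
over that line. The remaining isometries show that $\alpha,\beta$ do not
depend on $y,b$ and have the stated parities. They also show that the
height $z(t)$ of the geodesic satisfies $z(1-t)=-z(t)$.

With $c$ the conserved horizontal momentum, the geodesic equations are
\[
 \ddot z=c^2\frac{f'(z)}{f(z)^3},\qquad
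 c\int_0^1\frac{dt}{f(z)^2}=\ell,\qquad z(0)=s,\quad z(1)=-s .
\]
Here $f'/f^3=z-\frac{13}6z^3+O(z^5)$ and $f^{-2}=1-z^2+O(z^4)$. Write
$z=sJ+s^3Y+O(s^5)$. At first order, $\ddot J=\ell^2J$, so
\[
 J(t)=\frac{\sinh(\ell(\frac12-t))}{\sinh(\ell/2)},\qquad
 \dot J(0)=-\ell\coth(\ell/2).
\]
Next, $c^2=\ell^2(1+2s^2\int_0^1J^2)+O(s^4)$, which gives
\[
 \ddot Y-\ell^2Y=\ell^2\Bigl(2J\int_0^1J^2-\frac{13}6J^3\Bigr),
 \qquad Y(0)=Y(1)=0 .
\]
Multiply by $J$ and integrate. Since $\dot Y(1)=\dot Y(0)$, the left side
becomes $-2\dot Y(0)$. Therefore
\[
 \beta_3=\dot Y(0)=\frac{\ell^2}2
 \left[\frac{13}6\int_0^1J^4-2\Bigl(\int_0^1J^2\Bigr)^2\right],
\]
which is positive by Cauchy--Schwarz.
\end{proof}

\begin{lemma}[The height map]\label{lem:flip}
For an integer $n\ge3$, let $\Phi_\ell(s)=s+\frac{n-1}n\beta(s,\ell)$. For
$\ell$ slightly larger than $h_\star(n,1)$, there is $s_\ell>0$ with
\[
 \Phi_\ell(\pm s_\ell)=\mp s_\ell,\qquad-1<\Phi_\ell'(\pm s_\ell)<0 .
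\]
As $\ell\downarrow h_\star(n,1)$, we have $s_\ell\to0$ and
$\Phi_\ell'(\pm s_\ell)\to-1$.
\end{lemma}
\begin{proof}
Put $\mu=\frac{n-1}n\ell\coth(\ell/2)-2$ and $\nu=\frac{n-1}n\beta_3>0$.
By~\eqref{eq:threshold}, $\mu$ vanishes at $h_\star(n,1)$ and is positive
above it. The quotient
\[
 -\Phi_\ell(s)/s=1+\mu-\nu s^2+O(s^4)
\]
is analytic in $(s^2,\ell)$. By the implicit function theorem, it equals
one at some $s_\ell^2=\mu/\nu+o(\mu)$. At that point,
$\Phi_\ell'=-1+2\nu s_\ell^2+O(s_\ell^4)$. Oddness gives the statements at
$-s_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}(a)]
\emph{The flat configuration.}
Consider real antisymmetric $N\times N$ arrays, with orthonormal basis
$e_{ij}$, $i<j$, and the convention $e_{ji}=-e_{ij}$. Let $V$ be the
subspace with zero row sums; it has dimension $\binom{N-1}2$. Its integer
points form a full-rank lattice $\Gamma$. Let $b_{ij}$ be the orthogonal
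projection of $e_{ij}$ onto $V$, and put $b_{ii}=0$. By permutation
symmetry, all $b_{ij}$ with $i\ne j$ have the same nonzero length. The
vector $\sum_{j\ne i}e_{ij}$ is orthogonal to $V$, while every triangle
lies in $V$. Thus, for distinct $i,j,l$,
\begin{equation}
 \sum_jb_{ij}=0,\qquad
 b_{ij}+b_{jl}+b_{li}=e_{ij}+e_{jl}+e_{li}\in\Gamma .
 \label{eq:balance}
\end{equation}
For $i\ne j$ and every nonzero $c\in\Gamma$,
\begin{equation}
 |b_{ij}-c|^2-|b_{ij}|^2=|c|^2-2c_{ij}>0 .
 \label{eq:nearest}
\end{equation}
This is clear if $c_{ij}\le0$. If $c_{ij}>0$, the other entries of row $i$
have absolute values summing to at least $c_{ij}$, and likewise for row
$j$. Integrality then gives $|c|^2\ge3c_{ij}$. We now rescale the norm of
$V$ so that $|b_{ij}|=1$.

\emph{The twist.}
Define the character $\chi(c)=(-1)^{\sum_{i<j}c_{ij}}$ on $\Gamma$. It
equals $-1$ on every triangle. Let $\M_\ell$ be the quotient of
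$\widetilde\M_\ell$ by the free, properly discontinuous, isometric action
\[
 c\cdot(y,s)=(y+c,\chi(c)s).
\]
This is a closed analytic manifold of the stated dimension and curvature.
Put $p_i=b_{1i}$, $\varepsilon_1=-1$, and $\varepsilon_i=1$ for $i\ge2$.
Let $x^s$ be the configuration whose $i$th agent is the class of
$(p_i,\varepsilon_is)$.

For $i\ne j$, the vector $p_i+b_{ij}-p_j$ is zero if $1\in\{i,j\}$ and is
a triangle otherwise. In both cases, agent $j$ has the lift
\begin{equation}
 (p_i+b_{ij},-\varepsilon_is).
 \label{eq:lift}
\end{equation}
At $s=0$, this lift is at distance $\ell$ from $(p_i,0)$, and
by~\eqref{eq:nearest} every other lift is farther away. Take $\ell$ near
$h_\star=h_\star(N,1)<h$. Then every configuration near $x^0$ has the
complete graph and unique minimizing geodesics. The update is an analytic
map $T_\ell$ there.

By Lemma~\ref{lem:edge} and~\eqref{eq:lift}, the displacements at $x^s$ are
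$u_{ij}=\alpha b_{ij}+\varepsilon_i\beta\,\partial_s$. Their horizontal
parts cancel by~\eqref{eq:balance}. Hence $T_\ell(x^s)=x^{\Phi_\ell(s)}$,
with $n=N$ in Lemma~\ref{lem:flip}. For $\ell$ slightly above $h_\star$,
the distinct configurations $x^{\pm s_\ell}$ form an orbit of period two.

\emph{An open set of nonconvergent states.}
Near $x^0$, write the agents as $(p_i+y_i,\varepsilon_iz_i)$. The map
$T_\ell$ commutes with a common translation of the $y_i$. It therefore
induces a reduced map in the variables $(y_i-\bar y,z_i)$, where $\bar y$
is the mean of the $y_i$.

At $x^0$, the symmetry $s\mapsto-s$ separates horizontal and vertical
variations. Horizontally, the derivative is flat averaging,
$y_i\mapsto\bar y$, which is zero in the reduced variables. Vertically,
solve $\ddot z=\ell^2z$ along each edge with endpoint values $z_i$ and
$-z_j$. This gives the derivative
\[
 z_i\longmapsto z_i-\frac1N\sum_{j\ne i}
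 \Bigl(\ell\coth\ell\;z_i+\frac\ell{\sinh\ell}\,z_j\Bigr).
\]
At $\ell=h_\star$, its eigenvalue on constant vectors is
$1-\frac{N-1}N\ell\coth(\ell/2)=-1$. On vectors with zero sum it is
$1-\lambda$, where
\[
 0<\lambda=\frac{(N-1)\ell\coth\ell-\ell/\sinh\ell}N
 <\frac{N-1}N\,\ell\coth(\ell/2)=2 .
\]
Thus the reduced derivative has the simple eigenvalue $-1$, and all its
other eigenvalues have modulus less than one.

Now take $\ell$ slightly above $h_\star$ and differentiate the square of
the reduced map at $x^{s_\ell}$. By continuity, one eigenvalue is near $1$
and the others stay uniformly inside the unit disk. The first is the
eigenvalue $\Phi_\ell'(s_\ell)^2<1$ along the invariant curve
$s\mapsto x^s$. The reduced cycle is therefore attracting. For initial
states in its open basin, the translation-invariant quantity
$d(x_1(t),x_1(t+1))$ tends to $d(x_1^{s_\ell},x_1^{-s_\ell})>0$. These
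trajectories do not converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}(b)]
The numbers $\ell_k=h_\star(2k+1,1)$ decrease and satisfy
$\ell_k\sim\sqrt{6/k}$. For small $h$, the least $k$ with $\ell_k<h$
therefore has $k=O(h^{-2})$ and $h<\sqrt2\,\ell_k$. Choose an even $q\ge4$
with $q\ell_k\ge2\pi$. Take $V=\R^k$ and $\ell$ slightly above $\ell_k$.
Let $\M$ be the quotient of $\widetilde\M_\ell$ by the translations
$q\Z^k$, without a twist.

Place an agent at $(y,(-1)^{y_1+\cdots+y_k}s)$ for each
$y\in(\Z/q\Z)^k$. At $s=0$, its $2k$ lattice neighbors are at distance
$\ell<h$, and all other agents are at distance at least $\sqrt2\,\ell>h$.
These margins persist for small $s$. The neighbors have the opposite
height, and their horizontal displacements cancel in pairs. The update is
thus $s\mapsto\Phi_\ell(s)$ with $n=2k+1$, and Lemma~\ref{lem:flip}
supplies the cycle.

Along any geodesic, $f^2\dot y$ is constant. A closed geodesic therefore
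either traverses an $s$-circle or moves by a nonzero vector of $q\Z^k$. In
both cases its length is at least $2\pi$. For a closed manifold with
$\sec\le1$, Klingenberg's lemma bounds the injectivity radius below by the
smaller of $\pi$ and half the length of the shortest closed geodesic
\citep[Chapter~5]{cheegerebin}. Hence $\inj(\M)\ge\pi$.
\end{proof}

\section{A smooth metric with a wandering ring}\label{app:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\emph{A spiraling geodesic.}
On $B=(\R/2\pi\Z)^2$, take $g_B=dr^2+w(r)^2d\varphi^2$ with
$w=1+\epsilon\sin^2r$ and $\epsilon>0$ small. Define
$\gamma:[-2,\infty)\to B$ by
\[
 \dot r=-\sqrt{1-w^{-2}},\qquad\dot\varphi=w^{-2},\qquad
 r(-2)=1,\quad\varphi(-2)=0 .
\]
By Clairaut's relation, $\gamma$ is a unit-speed geodesic. Since
$|\dot r|=O(r)$, the coordinate $r$ stays positive and strictly decreases.
The lifted angle $\varphi$ tends to infinity at speed at most one.

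\emph{A function decreasing along it.}
For $j\ge0$, choose a smooth $\rho_j\ge0$ supported in $[-1,j+1]$, with
$\rho_j'<0$ on $[0,j+1)$. Take Fermi coordinates $(s,\tau)$ on a thin tube
around $\gamma((-\frac32,j+\frac32))$. Define $F_j=\rho_j(s)\chi_j(\tau)$,
where the cutoff $\chi_j\ge0$ equals one near zero, and extend $F_j$ by
zero. Because $r$ strictly decreases, a sufficiently narrow cutoff keeps
the support away from $\gamma([j+\frac32,\infty))$. Then
$\grad F_j(\gamma(s))=\rho_j'(s)\dot\gamma(s)$ for all $s\ge0$.

For sufficiently rapidly decreasing $a_j>0$, the sum $F=\sum_ja_jF_j$ is
smooth and as small in $C^\infty$ as desired. Along $\gamma([0,\infty))$,
its gradient is tangent to $\gamma$, and $R=1+F\circ\gamma$ satisfies
$R'<0$. Put
\[
 g=g_B+(1+F)^2d\vartheta^2\qquad\text{on }B\times(\R/2\pi\Z).
\]
This metric is arbitrarily close to the flat one. The injectivity radius
of a closed manifold is continuous in the $C^2$ topology \citep{ehrlich},
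and $h<\pi$. We may thus assume that $\inj(g)>h$ and $2\pi(1+F)/N<h$.

A curve $(y,\vartheta)$ is a $g$-geodesic exactly when
$(1+F)^2\dot\vartheta$ is constant and
$D_t\dot y=(1+F)\dot\vartheta^2\grad F$. Hence
$(s,\vartheta)\mapsto(\gamma(s),\vartheta)$ sends geodesics of the cylinder
\[
 \Sigma=(0,\infty)\times(\R/2\pi\Z),\qquad
 g_\Sigma=ds^2+R(s)^2d\vartheta^2,
\]
to $g$-geodesics of the same length.

\emph{The trajectory.}
Place the agents at $(\gamma(s),2\pi i/N)$ with $s\ge\pi$. Since
$g\ge d\vartheta^2$, nonconsecutive agents are at distance at least
$4\pi/N>h$. Consecutive agents are joined by a shortest geodesic of
$\Sigma$ of length less than $h$. Its image is the minimizing
$g$-geodesic, because $h<\inj(g)$.

The $s$-coordinate $z$ of this geodesic has equal endpoint values and
satisfies $\ddot z=RR'\dot\vartheta^2<0$. Thus $\dot z(0)>0$. By reflection
in $\vartheta$, the angular displacements toward the two neighbors cancel.
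One step therefore replaces $s$ by $s+b(s)$, where $b(s)=\frac23\dot z(0)$
is continuous and $0<b<2\pi/3$.

Starting from $s_0=\pi$, the iterates $s_t$ tend to infinity, since $b$
has no zero. The lifted angles $\varphi(s_t)$ then increase to infinity in
increments smaller than $2\pi/3$. Such a sequence cannot converge modulo
$2\pi$.
\end{proof}

\section{Proofs for the limit states}\label{app:limits}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(a)]
Fix $x^\star$ and apply Lemma~\ref{lem:loj} with $a=E(x^\star)$. Let $B_r$
denote the ball of radius $r$ about $x^\star$ in $\M^N$.

Suppose $x^\star$ is not a local minimum. Choose $r$ so that $|E-a|<\eta$
on $B_r$, and start arbitrarily near $x^\star$ with $E(x(0))<a$. While the
trajectory stays in $B_r$, monotonicity and~\eqref{eq:loj} give
$C\norm{v(t)}\ge(a-E(x(0)))^\theta>0$. Descent gives
$\sum_t\norm{v(t)}^2<\infty$, so the trajectory leaves $B_r$.

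Suppose $x^\star$ is a local minimum. Each function~\eqref{eq:broken}
satisfies $F_G(z)\ge E(x)$, with equality at the subdivision of an
interaction. Every such subdivision over $x^\star$ is therefore a local
minimum of $F_G$, so every interaction at $x^\star$ has $v=0$.
Subsequential limits of interactions are interactions. It follows that
$\norm v\to0$ as $x\to x^\star$, uniformly over interactions.

Choose $R$ with $a\le E<a+\eta$ on $B_R$. For all small $r$, a step from
$B_r$ lands in $B_R$, so~\eqref{eq:length} applies to it. The length of a
trajectory up to and including its first exit from $B_r$ is thus at most a
constant times $(E(x(0))-a)^{1-\theta}$. For $x(0)\in B_{r/2}$ near enough
to $x^\star$, this is less than $r/2$, and no exit occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(b)]
Near a strictly clustered configuration, $E$ is its value there plus a sum
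of squares. Such a configuration is a local minimum.

Conversely, let $x$ be a local minimum, and let $G$ contain all pairs at
distance at most $h$. The bound used in~\eqref{eq:freeze} shows that $x$
locally minimizes $\frac12\sum_{ij\in G}d(x_i,x_j)^2$. This function is
smooth near $x$, since $h<\pi$. For $a\in\R^{m+1}$, evaluate its Hessian on
the variation $(a-\ip a{x_i}x_i)_i$. The result is a nonnegative quadratic
form in $a$. We compute its trace edge by edge.

An edge of length zero contributes zero. For an edge of length
$r\in(0,\pi)$, choose an orthonormal basis consisting of the directions of
$x_i+x_j$ and $x_i-x_j$ and $m-1$ vectors orthogonal to both.
\begin{itemize}[leftmargin=*,noitemsep]
\item The first vector moves each endpoint toward the other at speed
$\sin(r/2)$. It contributes $4\sin^2(r/2)$.
\item The second slides both endpoints equally along their great circle.
It contributes zero.
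\item For each remaining vector, the geodesic variation has
$\cos r(s)=\cos^2s\cos r+\sin^2s$. Then $r'(0)=0$ and
$r''(0)=-2\tan(r/2)$, so it contributes $-2r\tan(r/2)$.
\end{itemize}
The sum is~\eqref{eq:trace}, which is negative for $m\ge2$ because
$\sin(r/2)<r/2<\tan(r/2)$. Every edge of $G$ must therefore have length
zero. Part~(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(c)]
Distances between points of the loop equal their distances along it.
Otherwise a shortcut would split it into two shorter loops, one of them
noncontractible. Consecutive agents are thus at distance $L/N<h$, and other
pairs are at distance at least $2L/N>h$. Nearby configurations have the
same cycle graph. Each edge extends to a longer minimizing arc, so its
geodesic is unique and varies continuously with its endpoints. The nearby
polygons are therefore noncontractible and have length at least $L$. By
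Cauchy--Schwarz, their squared edge lengths sum to at least $L^2/N$, which
the ring attains. Apply part~(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(d)]
On this manifold, $q_p=\frac12d(\cdot,p)^2$ is smooth with
$\Hess q_p\succeq g$. Integrating along an edge gives
\[
 d(x_i,x_j)^2\le-\ip{\grad q_p(x_i)}{u_{ij}}-\ip{\grad q_p(x_j)}{u_{ji}}.
\]
Put $A=\sum_{ij\in G}d(x_i,x_j)^2$. In each component of $G$, take $p$ to
be one of its agents. Cauchy--Schwarz along a path in that component gives
$\norm{\grad q_p(x_i)}=d(x_i,p)\le\sqrt{NA}$. Summing over edges,
\[
 A\le\sqrt{NA}\sum_ik_i\norm{v_i}\le N^2\sqrt A\,\norm v,
 \qquad\text{so}\qquad A\le N^4\norm v^2 .
\]
Descent gives $v(t)\to0$, and hence $A(t)\to0$. The difference $E-A/2$ is
an integer multiple of $h^2/2$ and converges to $a=\lim_tE(x(t))$, so it
eventually equals $a$. From then on, $E-a=A/2\le N^4\norm v^2/2$. This
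is~\eqref{eq:loj} with $\theta=1/2$, and~\eqref{eq:length} gives
convergence. A pair whose limiting distance is below $h$ is eventually an
edge, so its distance tends to zero.
\end{proof}

\end{document}
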